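\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm,cite}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of Three Lower Bounds\\ for Quantum Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical communication over a finite-dimensional quantum relay channel is studied. We give short proofs of Pereg's partial decode-forward, measure-forward, and assist-forward lower bounds on the capacity. Instead of building a decoder for the destination in stages, we show that the conditional entropy of the whole message tends to zero. The chain rule reduces this to a point-to-point estimate, and a single measurement then recovers the message. The required lemmas are proved in a few lines each. No typical projectors, packing lemma, or gentle measurement lemma are used. The assist-forward bound, which concerns channels with orthogonal receiver components, needs no coding scheme of its own: we show that it never exceeds the partial decode-forward bound.
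\end{abstract}

\section{Introduction}
A relay extends the reach of a transmitter by listening to the channel and passing on what it has learned. The three-terminal model goes back to van der Meulen \cite{vdM}, and its basic coding strategies to Cover and El Gamal \cite{CEG}. In these strategies, the destination reads each block of outputs more than once. This is harmless for a classical receiver. A quantum receiver, however, disturbs a block by reading it.

Savov et al.\ \cite{SWV} proved the partial decode-forward bound for classical-quantum channels, using nested typical projectors and a measurement on a sliding window of two blocks. Ding et al.\ \cite{DGHW} avoided repeated measurements by decoding all blocks jointly. Their decoder rests on Sen's joint typicality lemma \cite{Sen}, whose tilting method has recently been given a self-contained treatment by Wilde \cite{Wilde26}. For point-to-point channels, Cheng \cite{Cheng} and Beigi and Tomamichel \cite{BT} found short achievability proofs without typicality. Substituting those into a relay scheme simplifies each decoding step, but the disturbance between steps must still be controlled.

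Pereg \cite{Pereg} introduced the fully quantum relay channel and established three lower bounds on its capacity. His partial decode-forward and measure-forward proofs combine typical projectors, the quantum packing lemma, and the gentle measurement lemma. His assist-forward proof also calls on coding theorems for quantum broadcast channels \cite{DHL} and for limited entanglement assistance \cite{Shor}.

We prove all three bounds, as stated in \cite[Ths.~1, 4, 5]{Pereg}, by working with the \emph{equivocation}, the conditional entropy of the message given the output. The argument has three steps.
\begin{enumerate}
\item Below the Holevo information, the equivocation of a random point-to-point code tends to zero, even without dividing by the blocklength.
\item The chain rule bounds the equivocation of the relay code by a sum of such terms. The same output may appear in several terms, since nothing has been measured.
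\item Some measurement has error probability at most the equivocation.
\end{enumerate}
Hence every output is measured only once, and there is no disturbance to estimate. Steps 1 and 3 are derived here from the operator monotonicity and concavity of $x^t$ and $\ln x$, so no coding theorem is assumed. The codebooks are the usual ones. Our contribution is this analysis, along with the observation that the assist-forward bound follows from the partial decode-forward bound. The origins of each lemma are given where it is stated.

Sections~\ref{S:def} and~\ref{S:coding} fix the model, and Section~\ref{S:main} states the bounds. Section~\ref{S:ex} contains an example on Hadamard relay channels, and Section~\ref{S:sum} a brief discussion. The complete proof of the main bound, partial decode-forward, occupies Appendices~\ref{A:tools} and~\ref{A:pdf}. The other two bounds are proved in Appendices~\ref{A:mf} and~\ref{A:af}.

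\section{Definitions and Channel Model}\label{S:def}
\subsection{Notation, States, and Information Measures}
All alphabets and dimensions are finite. Logarithms are natural, so rates are in nats. We write $H$ and $I$ for von Neumann entropy and mutual information, $I(G\rangle B)=-H(G|B)$ for coherent information, and $p^n$ for the $n$-fold product of a distribution or conditional distribution $p$. For a blocklength $n$ and a real number $R$, an \emph{index of rate $R$} takes values in $\{1,\ldots,\lceil e^{nR}\rceil\}$. We allow $R\le0$, in which case the index is constant.

The following textbook facts are taken for granted.
\begin{enumerate}
\item[(F1)] The functions $\ln x$ on $(0,\infty)$ and $x^t$ on $[0,\infty)$, for $0<t<1$, are operator monotone and operator concave \cite[Ch.~V]{Bhatia}.
\item[(F2)] Conditional entropy obeys the chain rule, $H(LM|B)=H(L|B)+H(M|LB)$, and strong subadditivity, $H(M|BC)\le H(M|B)$ \cite[Ch.~11]{WildeBook}.
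\end{enumerate}
Appendix~\ref{A:mf} also uses Pinsker's inequality: the total variation distance between $p_{XY}$ and $p_Xp_Y$ is at most $\sqrt{I(X;Y)/2}$.

\subsection{Channel Model}
A quantum relay channel is a completely positive trace-preserving map $\mathcal N_{AD\to BE}$, used without memory. Alice supplies $A$ and Bob receives $B$. The relay supplies $D$ and receives $E$.

\section{Coding}\label{S:coding}
\begin{definition}[{see \cite[Def.~3]{Pereg}}]\label{D:code}
A code of length $n$ consists of a state on $A^n$ for each message, a sequence of relay operations, and a decoding POVM on $B^n$. At time $i$, the relay applies a quantum channel to its memory, producing $D_i$ and a new memory. Then $\mathcal N$ acts on $A_iD_i$, and $E_i$ joins the memory. A rate $R$ is achievable if, for all $\varepsilon,\delta>0$ and all large $n$, some code has at least $e^{n(R-\delta)}$ messages and average error probability at most $\varepsilon$. The capacity $C(\mathcal N)$ is the supremum of these rates.
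\end{definition}

\begin{remark}
Our codes have $T$ blocks of length $n$, and we let $n\to\infty$ before $T\to\infty$. Other lengths are reached by adding idle channel uses. In \cite{Pereg}, the relay's memory is no larger than the systems it has received. Besides the current block, our relays store one index of $O(n)$ bits, and none if $\dim E=1$. When $\dim E\ge2$, an initial $O(n)$ idle uses make room for this index, at a cost in rate that vanishes as $T\to\infty$.
\end{remark}

\section{Main Results}\label{S:main}
\subsection{Partial Decode-Forward Strategy}
Given a distribution $p_{UX_0X_1}$ and input states $\theta_A^{x_0}$ and $\zeta_D^{x_1}$, let
\begin{equation}
\omega_{UX_0X_1BE}=\sum_{u,x_0,x_1}p(u,x_0,x_1)\proj{u,x_0,x_1}\otimes\mathcal N(\theta^{x_0}\otimes\zeta^{x_1}).
\end{equation}
Taking the supremum over these choices, define
\begin{equation}\label{E:pdf}
\mathsf R_{\text{PD-F}}(\mathcal N)=\sup\min\big\{I(X_0X_1;B)_\omega,\ I(U;E|X_1)_\omega+I(X_0;B|UX_1)_\omega\big\}.
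\end{equation}

\begin{theorem}[{\cite[Th.~1]{Pereg}}]\label{T:pdf}
Every finite-dimensional quantum relay channel satisfies $C(\mathcal N)\ge\mathsf R_{\text{PD-F}}(\mathcal N)$.
\end{theorem}
See Appendix~\ref{A:pdf} for the proof. For classical inputs, this is the bound of \cite{SWV}. The choice $U=X_0$ gives
\begin{equation}\label{E:df}
C(\mathcal N)\ge\sup\min\big\{I(X_0X_1;B)_\omega,\ I(X_0;E|X_1)_\omega\big\},
\end{equation}
which is the direct part of the capacity formula for Hadamard relay channels in \cite[Th.~3]{Pereg}. We do not reprove the converse part; see Section~\ref{S:ex}.

\subsection{Measure-Forward Strategy}
Given ensembles $\{p_{X_0},\theta_A^{x_0}\}$ and $\{p_{X_1},\zeta_D^{x_1}\}$, a POVM $\{\Gamma_y\}$ on $E$, and a classical channel $p_{Z|X_1Y}$, let
\begin{equation}\label{E:mfstate}
\omega_{X_0X_1YZB}=\sum_{x_0,x_1,y,z}p(x_0)p(x_1)p(z|x_1,y)\proj{x_0,x_1,y,z}\otimes
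\Tr_E\big[(\one\otimes\Gamma_y)\mathcal N(\theta^{x_0}\otimes\zeta^{x_1})\big].
\end{equation}
Define $\mathsf R_{\text{M-F}}(\mathcal N)$ as the supremum of $I(X_0;ZB|X_1)_\omega$ over the choices that satisfy
\begin{equation}\label{E:con}
I(Z;Y|X_1B)_\omega\le I(X_1;B)_\omega .
\end{equation}

\begin{theorem}[{\cite[Th.~4]{Pereg}}]\label{T:mf}
Every finite-dimensional quantum relay channel satisfies $C(\mathcal N)\ge\mathsf R_{\text{M-F}}(\mathcal N)$.
\end{theorem}
See Appendix~\ref{A:mf} for the proof.

\subsection{Assist-Forward Strategy}
The channel has \emph{orthogonal receiver components} if $B=B_1B_2$ and $\mathcal N=\mathcal M_{A\to B_1E}\otimes\mathcal P_{D\to B_2}$. Given ensembles $\{p_{V_1},\theta^{v_1}_{G_0G_1A}\}$ and $\{p_{V_2},\zeta^{v_2}_{G_2D}\}$, let $\theta_{V_1G_0G_1B_1E}$ and $\zeta_{V_2G_2B_2}$ be the classical-quantum states obtained by applying $\mathcal M$ and $\mathcal P$, respectively. Taking the supremum over the ensembles, define
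\begin{equation}\label{E:af}
\mathsf R_{\text{A-F}}(\mathcal N)=\sup\min\big\{I(V_1;E)_\theta,\ I(V_2G_2;B_2)_\zeta,\ I(V_2;B_2)_\zeta+I(G_2\rangle B_2V_2)_\zeta+Q\big\},
\end{equation}
where $Q=\min\{I(G_0\rangle B_1V_1)_\theta,\ I(G_1\rangle EV_1)_\theta\}$.

\begin{theorem}\label{T:af}
Every finite-dimensional quantum relay channel with orthogonal receiver components satisfies
\begin{equation}
C(\mathcal N)\ge\mathsf R_{\text{PD-F}}(\mathcal N)\ge\mathsf R_{\text{A-F}}(\mathcal N).
\end{equation}
\end{theorem}
See Appendix~\ref{A:af} for the proof. The bound $C\ge\mathsf R_{\text{A-F}}$ is \cite[Th.~5]{Pereg}. Pereg noted that partial decode-forward matches it on one noiseless network \cite[Ex.~1]{Pereg}.

\section{Example}\label{S:ex}
A Hadamard relay channel is one in which $E$ is classical and $B$ is a degraded version of it. According to \cite[Th.~3]{Pereg}, equality then holds in \eqref{E:df}. The converse proof there has the relay prepare $D_i$ from its past observations alone. The next example shows that some such restriction is needed, as equality can fail when the relay has a quantum memory. This does not affect the lower bounds.

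\begin{example}[Bell measurement channel]
Let $A=A'A''$ and $D=D'D''$ each consist of two qubits. The channel measures $A'D'$ and $A''D''$ in the Bell basis. The relay receives both outcomes and Bob receives the first, so this is a Hadamard relay channel. On a product input, each value of $B$ has probability at most $1/2$. Hence $I(X_0X_1;B)\le\ln4-\ln2$, and the right-hand side of \eqref{E:df} is at most $\ln2$.

Now let Alice encode two bits as a Bell state on $A''_iA'_{i+1}$. At time $i$, the relay sends half of a Bell pair as $D_i''$ and stores the other half. The measurement on $A_i''D_i''$ teleports $A_i''$ to the stored qubit. Having received the outcome, the relay applies the Pauli correction and sends this qubit as $D'_{i+1}$. Bob's output at time $i+1$ then identifies Alice's Bell state. Thus $C(\mathcal N)\ge2\ln2$.
\end{example}

\section{Summary and Discussion}\label{S:sum}
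The partial decode-forward and measure-forward bounds each follow from three applications of one equivocation estimate. The order in which a classical receiver would decode survives only as the order of terms in a chain rule. For the same reason, the method reaches the rates of successive decoding and does not replace the general simultaneous decoders of \cite{Sen,DGHW,Wilde26}. The relay bounds need no more than that.

Theorem~\ref{T:af} compares two formulas. It leaves open whether other schemes that distribute entanglement to the relay and Bob can improve on partial decode-forward.

\appendices
\section{Information Theoretic Tools}\label{A:tools}
For a classical-quantum state $\sum_m\proj m_M\otimes\tau_m$, with $\tau=\sum_m\tau_m$, the equivocation is
\begin{equation}\label{E:H}
H(M|B)=\sum_m\Tr\tau_m(\ln\tau-\ln\tau_m).
\end{equation}

\subsection{Decoding from Small Equivocation}
The first lemma is known: it follows from the operational meaning of min-entropy \cite{KRS} and the inequality $H_{\min}\le H$ \cite{TCR}. We prove it directly, with the measurement of Beigi and Tomamichel \cite{BT}.

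\begin{lemma}\label{L:dec}
Some POVM on $B$ guesses $M$ with error probability at most $H(M|B)$.
\end{lemma}
\begin{proof}
The minimum error probability and $H(M|B)$ are continuous in the state, so assume that every $\tau_m$ is positive definite. Consider the linear map $\mathsf D(X)=\frac{d}{ds}\ln(\tau+sX)\big|_{s=0}$, and put $\Lambda_m=\mathsf D(\tau_m)$. Then $\Lambda_m\ge0$ since the logarithm is operator monotone, and $\sum_m\Lambda_m=\mathsf D(\tau)=\one$. Being operator concave, the logarithm lies below its tangent at $\tau$:
\[
\ln\tau_m\le\ln\tau+\mathsf D(\tau_m-\tau)=\ln\tau+\Lambda_m-\one .
\]
By \eqref{E:H}, the error probability $\sum_m\Tr\tau_m(\one-\Lambda_m)$ is at most $H(M|B)$.
\end{proof}
If the receiver also knows a classical variable $K$, applying the lemma to each value of $K$ gives average error at most $H(M|BK)$.

\subsection{Equivocation of a Random Code}
The next lemma is a matrix form of $\ln(1+x)\le x^t/t$. The second half of its proof is modeled on Ozawa's proof of the quantum Chernoff inequality of Audenaert et al.\ \cite{Aud}; see \cite{Ogata}. A related inequality, for covering problems, appears in \cite{CGHHL}.

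\begin{lemma}\label{L:tr}
For $\rho,\sigma\ge0$ and $0<t<1$,
\[
\Tr\rho\,[\ln(\rho+\sigma)-\ln\rho]\le\tfrac1t\Tr\rho^{1-t}\sigma^t .
\]
\end{lemma}
\begin{proof}
Let $\tau=\rho+\sigma$, whose support contains that of $\rho$. Since $\ln x\le x-1$, we have $ta(\ln b-\ln a)\le a^{1-t}b^t-a$ for $a,b>0$. Sum this over the nonzero eigenvalues $a$ of $\rho$ and $b$ of $\tau$, weighted by the squared overlaps of their eigenvectors, to get
\[
t\Tr\rho(\ln\tau-\ln\rho)\le\Tr\rho^{1-t}\tau^t-\Tr\rho .
\]
By (F1), $\tau^t\ge\sigma^t$, $\tau^{1-t}\ge\rho^{1-t}$, and $\tau^{1-t}\ge\sigma^{1-t}$. Therefore
\[
\Tr\rho^{1-t}(\tau^t-\sigma^t)\le\Tr\tau^{1-t}(\tau^t-\sigma^t)\le\Tr\tau-\Tr\sigma=\Tr\rho .
\]
Adding the two displays proves the claim.
\end{proof}

We now average over a codebook by concavity, as Cheng \cite{Cheng} does for the error probability. The resulting exponent is that of Hayashi \cite{Hay07}.

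\begin{lemma}\label{L:code}
Let $\omega_{SXB}=\sum_{s,x}p(s,x)\proj{s,x}\otimes\omega^{s,x}$, and let $M$ be a uniform index of rate $R<I(X;B|S)_\omega$. Independently of $M$, draw a codebook $\mathscr A$ consisting of $S^n\sim p_S^n$ and conditionally independent words $X^n(m)\sim p^n_{X|S}(\cdot|S^n)$. If $B^n$ is prepared in the state $\rho_M$, where $\rho_m=\bigotimes_i\omega^{S_i,X_i(m)}$, then
\[
H(M|B^n\mathscr A)\to0\qquad\text{as }n\to\infty .
\]
\end{lemma}
\begin{proof}
Let $\omega^s=\sum_xp(x|s)\omega^{s,x}$. Given $S^n$ and $X^n(1)$, the mean of $\sigma=\sum_{m\ne1}\rho_m$ is at most $e^{nR}\bigotimes_i\omega^{S_i}$. Using \eqref{E:H} and symmetry, then Lemma~\ref{L:tr}, and then (F1) for $x^t$,
\[
H(M|B^n\mathscr A)=\mathbb E\Tr\rho_1[\ln(\rho_1+\sigma)-\ln\rho_1]
\le\tfrac1t\,\mathbb E\Tr\rho_1^{1-t}\sigma^t
\le\tfrac1t\big[e^{tR}g(t)\big]^n,
\]
where $g(t)=\sum_{s,x}p(s,x)\Tr(\omega^{s,x})^{1-t}(\omega^s)^t$. The support of $\omega^s$ contains that of $\omega^{s,x}$ whenever $p(s,x)>0$, so $g(t)=1-tI(X;B|S)+O(t^2)$. Hence $e^{tR}g(t)<1$ for small $t>0$.
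\end{proof}

\section{Proof of Theorem~\ref{T:pdf} (Partial Decode-Forward Strategy)}\label{A:pdf}
Fix $\omega$ and real numbers
\begin{equation}\label{E:rates}
R'<\min\{I(U;E|X_1),\ I(UX_1;B)\},\qquad R''<I(X_0;B|UX_1).
\end{equation}
Since $I(UX_1;B)+I(X_0;B|UX_1)=I(UX_0X_1;B)=I(X_0X_1;B)$, the sum $R'+R''$ can be arbitrarily close to the minimum in \eqref{E:pdf}.

\subsection{Code Construction}
We use the standard superposition codebook, as in \cite{SWV}. For indices $\ell,\ell'$ of rate $R'$ and $m$ of rate $R''$, draw
\[
X_1^n(\ell)\sim p^n_{X_1},\qquad
U^n(\ell,\ell')\sim p^n_{U|X_1}\big(\cdot|X_1^n(\ell)\big),\qquad
X_0^n(\ell,\ell',m)\sim p^n_{X_0|UX_1}\big(\cdot|U^n(\ell,\ell'),X_1^n(\ell)\big),
\]
each word independently given the previous layers. This codebook $\mathscr C$ serves all $T$ blocks.

Let $L_0,\ldots,L_T$ and $M_1,\ldots,M_T$ be independent uniform indices of rates $R'$ and $R''$, respectively. All parties know $K=(\mathscr C,L_0,L_T)$. The message is $W=(L_1,\ldots,L_{T-1},M_1,\ldots,M_T)$.

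In block $j$, Alice sends the product of states $\theta^{x_0}$ specified by $X_0^n(L_{j-1},L_j,M_j)$. The relay sends the product of states $\zeta^{x_1}$ specified by $X_1^n(\tilde L_{j-1})$, where $\tilde L_0=L_0$. Denote the outputs of the block by $\bB_j$ and $\bE_j$. For $j<T$, the relay then obtains $\tilde L_j$ by measuring $\bE_j$ with a POVM $\{\Gamma_{\ell'|\ell}\}_{\ell'}$, where $\ell=\tilde L_{j-1}$. At the end, Bob measures $\bB_1\cdots\bB_T$ with a POVM $\{\Delta_w\}$. These POVMs depend on $K$ and are chosen below.

\subsection{Error Analysis}
Given $K$ and $W$, let $\rho_j$ be the state of $\bB_j\bE_j$ when the relay sends the correct word $X_1^n(L_{j-1})$. All entropies below refer to the \emph{ideal state}, in which the outputs are in $\bigotimes_j\rho_j$ given $K$ and $W$.

Consider the three equivocations in the table; none of them depends on $j$. In each row, fix the indices in the condition and discard all of $\mathscr C$ except the listed words. By (F2), this can only increase the entropy.
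\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
\text{Equivocation}&\text{Words kept}&(S,X,B)\text{ in Lemma~\ref{L:code}}\\ \hline
H(L_j|\bE_jL_{j-1}\mathscr C)&X_1^n(L_{j-1}),\ U^n(L_{j-1},\cdot)&(X_1,\ U,\ E)\\
H(L_{j-1}|\bB_jL_j\mathscr C)&X_1^n(\cdot),\ U^n(\cdot,L_j)&(\text{constant},\ UX_1,\ B)\\
H(M_j|\bB_jL_{j-1}L_j\mathscr C)&X_1^n(L_{j-1}),\ U^n(L_{j-1},L_j),\ X_0^n(L_{j-1},L_j,\cdot)&(UX_1,\ X_0,\ B)
\end{array}
\]
In the first two rows, Alice's word is discarded, so the output is averaged letter by letter over $p_{X_0|UX_1}$. Each row is therefore exactly the setting of Lemma~\ref{L:code}, for the indicated marginal of $\omega$. By \eqref{E:rates}, all three equivocations are at most some $\varepsilon_n\to0$.

Apply (F2) in the order $L_{T-1},\ldots,L_1,M_1,\ldots,M_T$, which is the order of backward decoding \cite{WvdM,Pereg}:
\begin{equation}\label{E:chain}
H(W|\bB_1\cdots\bB_TK)\le\sum_{j=2}^TH(L_{j-1}|\bB_jL_j\mathscr C)+\sum_{j=1}^TH(M_j|\bB_jL_{j-1}L_j\mathscr C)\le2T\varepsilon_n .
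\end{equation}
Choose $\Gamma$ and $\Delta$ by applying Lemma~\ref{L:dec} to the first row of the table and to \eqref{E:chain}. On the ideal state, their average errors are at most $\varepsilon_n$ and $2T\varepsilon_n$, respectively.

In the actual protocol, block $j$ produces $\rho_j$ whenever $\tilde L_{j-1}=L_{j-1}$. Hence the probability that all estimates of the relay and Bob are correct is
\[
\mathbb E\Tr\Big[\Big(\Delta_W\otimes\bigotimes_{j<T}\Gamma_{L_j|L_{j-1}}\otimes\one_{\bE_T}\Big)\bigotimes_{j\le T}\rho_j\Big]\ge1-3T\varepsilon_n .
\]
The inequality is the ordinary union bound, since the measurements act on different systems. Some value of $K$ does at least as well as the average. Fixing it gives a code of rate at least $\frac{T-1}{T}R'+R''$ and error probability at most $3T\varepsilon_n$. Let $n\to\infty$ and then $T\to\infty$. \qed

\section{Proof of Theorem~\ref{T:mf} (Measure-Forward Strategy)}\label{A:mf}
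The relay compresses its measurement outcomes with the likelihood encoder of Song et al.\ \cite{SCP}. This requires Wyner's classical soft covering lemma \cite{Wyner}, which we include with Hayashi's proof \cite{Hay11}.

\begin{lemma}\label{L:cov}
Let $(S^n,Z^n)\sim p^n_{SZ}$, and let $J$ be independent and uniform on $N\ge e^{nR}$ values, where $R>I(S;Z)$. Form a list $\mathscr Z=(Z^n(i))_{i=1}^N$ with $Z^n$ in position $J$ and independent $p_Z^n$-distributed words elsewhere. Then $I(S^n;\mathscr Z)\to0$.
\end{lemma}
\begin{proof}
Let $\lambda_n=p^n_{SZ}/(p_S^np_Z^n)$. The density of $(S^n,\mathscr Z)$ with respect to the product of its marginals is $\frac1N\sum_i\lambda_n(S^n,Z^n(i))$. Given $(S^n,Z^n,J)$, each summand with $i\ne J$ has mean one. By Jensen's inequality and $\ln(1+x)\le x^t/t$,
\[
I(S^n;\mathscr Z)\le\mathbb E\ln\big(1+\lambda_n(S^n,Z^n)/N\big)\le\tfrac1t\big[e^{-tR}\,\mathbb E\lambda_1(S,Z)^t\big]^n .
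\]
The bracket equals $1-t(R-I(S;Z))+O(t^2)$, which is below one for small $t>0$.
\end{proof}

Fix $\omega$ as in \eqref{E:mfstate} satisfying \eqref{E:con}, and put $S=(X_1,Y)$. The target rate is $I(X_0;B|X_1)+I(X_0;Z|X_1B)$. If the second term is zero, Theorem~\ref{T:pdf} with constant $U$ gives this rate. Otherwise, since $I(Z;X_0B|S)=0$,
\[
0<I(X_0;Z|X_1B)\le I(Z;Y|X_1B)=I(Z;S)-I(Z;X_1B).
\]
Erasing $Z$ independently with a small probability $\eta$ multiplies both conditional informations by $1-\eta$. We may therefore assume that \eqref{E:con} is strict, and choose real numbers with
\begin{equation}\label{E:mfrates}
R_1<I(X_1;B),\qquad R_2<I(Z;X_1B),\qquad R_1+R_2>I(Z;S).
\end{equation}
Let $R<I(X_0;X_1ZB)$. This information equals the target rate, since $X_0$ and $X_1$ are independent.

\subsection{Code Construction}
Each block $j$ has its own independent codebook $\mathscr C_j$. It consists of independent words $X_0^n(m)\sim p^n_{X_0}$, $X_1^n(\ell)\sim p^n_{X_1}$, and $Z^n(\ell,k)\sim p_Z^n$, for indices $m,\ell,k$ of rates $R,R_1,R_2$. Denote its list of $Z$-words by $\mathscr Z_j$. The indices $L_0,M_1,\ldots,M_T$ are independent and uniform. The message is $W=(M_1,\ldots,M_{T-1})$, while $M_T$ and $L_0$ are local randomness of Alice and the relay.

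In block $j$, Alice and the relay send the product states specified by $X_0^n(M_j)$ and $X_1^n(L_{j-1})$. The relay then measures each of its outputs with $\{\Gamma_y\}$, and so holds $S^n=(X_1^n(L_{j-1}),Y^n)$. It draws $J=(L_j,K_j)$ from the conditional law $P_{J|S^n\mathscr Z}(\cdot|S^n,\mathscr Z_j)$ of Lemma~\ref{L:cov}, or arbitrarily where this law is undefined. Bob performs one measurement at the end.

\subsection{Error Analysis}
The list $\mathscr Z_j$ is first used at the end of block $j$, so we may think of it as drawn at that moment, from $P_{\mathscr Z}$. Define the \emph{ideal run} by drawing it from $P_{\mathscr Z|S^n}$ instead. Because the input words of each block are fresh, $S^n\sim p_S^n$ however the earlier lists were drawn. Switching one block at a time, Pinsker's inequality shows that the error probabilities of any decoder in the two runs differ by at most $T\delta_n$, where $\delta_n=\sqrt{I(S^n;\mathscr Z)/2}$. By \eqref{E:mfrates} and Lemma~\ref{L:cov}, $\delta_n\to0$.

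In the ideal run, $(L_j,K_j)$ is a fresh uniform pair, and the word in that position is drawn from $p^n_{Z|S}(\cdot|S^n)$. Thus, given the indices, the three selected words of block $j$ and its output $\bB_j$ are in the state $\omega_{X_0X_1ZB}^{\otimes n}$. The other words of $\mathscr C_j$ are independent of these and of each other. Discarding words as in Appendix~\ref{A:pdf}, apply Lemma~\ref{L:code} with a constant conditioning variable and with input-output pairs $(X_1,B)$, $(Z,X_1B)$, and $(X_0,X_1ZB)$, respectively. It follows that
\[
H(L_{j-1}|\bB_j\mathscr C_j),\qquad H(K_j|\bB_jL_{j-1}L_j\mathscr C_j),\qquad H(M_j|\bB_jL_{j-1}L_jK_j\mathscr C_j)
\]
are all at most some $\varepsilon_n\to0$. Now apply (F2) to $L_0,\ldots,L_{T-1}$, then $K_1,\ldots,K_{T-1}$, and then $M_1,\ldots,M_{T-1}$. As $W$ is a function of these indices,
\[
H(W|\bB_1\cdots\bB_T\,\mathscr C_1\cdots\mathscr C_T)\le3T\varepsilon_n .
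\]
The decoder of Lemma~\ref{L:dec} therefore has error probability at most $3T\varepsilon_n+T\delta_n$ in the actual run. In that run the codebooks can be drawn in advance, independently of the message, so we may fix their best realization. The rate is at least $\frac{T-1}{T}R$. Let $n\to\infty$ and then $T\to\infty$. \qed

\section{Proof of Theorem~\ref{T:af} (Assist-Forward Strategy)}\label{A:af}
We use a familiar comparison of coherent information with Holevo information \cite{SW}. Let $F$ purify an arbitrary state on $GB$, and measure $G$ in an orthonormal basis, with outcome $Y$. Given $Y$, the state on $BF$ is pure. Hence $H(B|Y)=H(F|Y)\le H(F)=H(GB)$, that is,
\begin{equation}\label{E:coh}
I(Y;B)\ge I(G\rangle B).
\end{equation}

Fix the ensembles in \eqref{E:af}. Measure $G_0$ and $G_2$ in orthonormal bases, with outcomes $Y_1$ and $Y_2$. These measurements commute with the channel. In \eqref{E:pdf}, take
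\[
U=V_1,\qquad X_0=(V_1,Y_1),\qquad X_1=(V_2,Y_2),
\]
with the conditional states of $A$ and $D$ as inputs. The resulting state is a product, $\omega_{UX_0B_1E}\otimes\omega_{X_1B_2}$. So the second term in \eqref{E:pdf} is at least $I(U;E|X_1)=I(V_1;E)_\theta$. For the first term, applying \eqref{E:coh} for each value of $V_1$ and of $V_2$ gives
\begin{align*}
I(X_0X_1;B)&=I(V_1Y_1;B_1)+I(V_2Y_2;B_2)\\
&\ge I(Y_1;B_1|V_1)+I(V_2;B_2)+I(Y_2;B_2|V_2)\\
&\ge I(G_0\rangle B_1V_1)_\theta+I(V_2;B_2)_\zeta+I(G_2\rangle B_2V_2)_\zeta .
\end{align*}
Since $I(G_0\rangle B_1V_1)_\theta\ge Q$, both terms in \eqref{E:pdf} are at least the minimum in \eqref{E:af}. Thus $\mathsf R_{\text{PD-F}}\ge\mathsf R_{\text{A-F}}$, and Theorem~\ref{T:pdf} completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{vdM} E. C. van der Meulen, ``Three-terminal communication channels,'' \emph{Adv. Appl. Probab.}, vol.~3, 1971.
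\bibitem{CEG} T. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{SWV} I. Savov, M. M. Wilde, and M. Vu, ``Partial decode-forward for quantum relay channels,'' arXiv:1201.0011, 2012.
\bibitem{DGHW} D. Ding, H. Gharibyan, P. Hayden, and M. Walter, ``A quantum multiparty packing lemma and the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1809.10149.
\bibitem{Sen} P. Sen, ``Unions, intersections and a one-shot quantum joint typicality lemma,'' \emph{S\=adhan\=a}, vol.~46, 2021.
\bibitem{Wilde26} M. M. Wilde, ``Quantum simultaneous decoding via pretty-good measurements of tilted states,'' arXiv:2610.15955, 2026.
\bibitem{Cheng} H.-C. Cheng, ``Simple and tighter derivation of achievability for classical communication over quantum channels,'' \emph{PRX Quantum}, vol.~4, 2023; arXiv:2208.02132.
\bibitem{BT} S. Beigi and M. Tomamichel, ``Lower bounds on error exponents via a new quantum decoder,'' arXiv:2310.09014, 2023.
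\bibitem{Pereg} U. Pereg, ``Quantum relay channels,'' arXiv:2411.16263, 2024.
\bibitem{DHL} F. Dupuis, P. Hayden, and K. Li, ``A father protocol for quantum broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{Shor} P. W. Shor, ``The classical capacity achievable by a quantum channel assisted by limited entanglement,'' \emph{Quantum Inf. Comput.}, vol.~4, 2004.
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{WildeBook} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed. Cambridge University Press, 2017.
\bibitem{KRS} R. K\"onig, R. Renner, and C. Schaffner, ``The operational meaning of min- and max-entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{TCR} M. Tomamichel, R. Colbeck, and R. Renner, ``A fully quantum asymptotic equipartition property,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{Aud} K. M. R. Audenaert et al., ``Discriminating states: The quantum Chernoff bound,'' \emph{Phys. Rev. Lett.}, vol.~98, 160501, 2007.
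\bibitem{Ogata} Y. Ogata, ``A generalization of the inequality of Audenaert et al.,'' arXiv:1011.1340, 2010.
\bibitem{CGHHL} H.-C. Cheng, L. Gao, C. Hirche, H.-W. Huang, and P.-C. Liu, ``Sharp estimates of quantum covering problems via a novel trace inequality,'' arXiv:2507.07961, 2025.
\bibitem{Hay07} M. Hayashi, ``Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding,'' \emph{Phys. Rev. A}, vol.~76, 062301, 2007.
\bibitem{WvdM} F. M. J. Willems and E. C. van der Meulen, ``The discrete memoryless multiple-access channel with cribbing encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{SCP} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{Wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
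\bibitem{Hay11} M. Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{SW} B. Schumacher and M. D. Westmoreland, ``Quantum privacy and quantum coherence,'' \emph{Phys. Rev. Lett.}, vol.~80, 5695, 1998.
\end{thebibliography}
\end{document}
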